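# EXACT KERNEL AND BANDWIDTH CONDITIONS FOR RECURSIVE REGRESSION WITH A POSITIVE LIMITING BANDWIDTH IN STATIONARY EXPONENTIALLY STABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive regression estimates with a smooth kernel and bandwidths tending to a positive limit converge almost surely in stationary exponentially stable systems, without mixing assumptions. This paper determines how much smoothness can be given up. The systems considered are bounded, time-invariant and in steady state, and the regressor has a density. A bounded Borel kernel gives convergence for all such systems and bandwidths if and only if its local oscillations at the scales $2^{-2^k}$ pass a series test. In particular, an $L_1$ modulus of continuity $(\log\log(1/s))^{-a}$ suffices for $a>1$ but not for $a=1$. A bandwidth sequence gives convergence for all systems and kernels if and only if it equals its limit outside a set of times of density zero. If it never equals its limit, there are a Lipschitz Wiener system and a 0–1 kernel such that, at each point of an interval where the regression is zero, the estimate almost surely oscillates between the extreme values of the response.

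**Keywords:** Recursive estimation, Non-parametric identification, Exponential stability, Almost sure convergence, Sweeping out.

## 1. PROBLEM STATEMENT

Consider the system
$$\mathrm X[t]=\Xi(\mathrm X[t-1],e[t]),\tag{1}$$
where the $e[t]$ are bounded, independent and identically distributed, and the Borel map $\Xi$ keeps the extended state in a bounded Borel subset of a Euclidean space. The system is exponentially stable: two solutions driven by the same noise for $s$ steps then differ by at most $C\lambda^s$, where $\lambda<1$.

The system is observed in steady state, that is, along a solution defined for all integers $t$. By stability, this solution is a fixed measurable function of $e[t],e[t-1],\dots$, so it is stationary and ergodic. Two of its components are the response $y[t]$ and the regressor $u[t]$. If $u[t]$ has a density, the system is called *admissible*.

With $\mathbf M$ denoting expectation, the regression $\mathbf M\{y[t]\mid u[t]=x\}$ is estimated by
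$$m_x[t]=m_x[t-1]+R_x^{-1}[t]\,(y[t]-m_x[t-1])\,w[t],\qquad R_x[t]=R_x[t-1]+w[t].\tag{2}$$
Here $R_x[0]\ge0$, $0/0=0$, and the weight $w[t]$ is $K((x-u[t])/h[t])$, with or without the factor $h^{-1}[t]$. The bandwidths are positive, nonrandom, and have a positive limit. By a choice of unit,
$$h[t]\to1.\tag{3}$$
A *kernel* is a Borel function with $0\le K\le1$, $\int K>0$ and $|v|K(v)\to0$ as $|v|\to\infty$. The question is whether
$$m_x[t]\to\Phi(x)=\frac{\mathbf M\{y[0]K(x-u[0])\}}{\mathbf M\{K(x-u[0])\}}\quad\text{with probability 1}\tag{4}$$
at each $x$ where the denominator is positive.

Chernyshov, in the paper that prompted this one, states such convergence for Borel kernels. His proof uses the ODE method of Ljung (1975) and needs a continuously differentiable kernel. He notes this restriction and suggests that smooth approximation makes it immaterial in computation. The aim here is to find exactly which kernels, and which sequences (3), guarantee (4).

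*Remark.* The steady state excludes trivial counterexamples. A system with finite-valued noise started from a fixed state visits only countably many points, so its estimate could be spoiled by changing $K$ on a null set.

## 2. MAIN RESULTS

The two versions of (2) go back to Ahmad and Lin (1976) and Devroye and Wagner (1980). For independent data and vanishing bandwidths, exact consistency conditions were found by Greblicki and Pawlak (1987). Under (3), independent data require no smoothness of $K$, since dilation is continuous in $L_1$ and bounded independent variables obey the strong law. Stable systems, however, need not even be strongly mixing (Andrews, 1984). Negative results for ergodic data, such as that of Györfi et al. (1998), use shrinking cells and impose no stability.

The closest results belong to two lines of work in analysis. The first concerns averages of $f(v+\tau_t)$ with $0\ne\tau_t\to0$. Bourgain (1988), answering a question of Bellow, showed that they can diverge for bounded $f$. Maximal oscillation, or strong sweeping out, is studied by Akcoglu et al. (1996), and Karagulyan (2011) proves it for convolutions with general discrete measures concentrating at zero. These translations commute, whereas a change of bandwidth does not commute with the motion of system (1).

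The second line concerns lacunary averages of $f(n_tv)$. Improving on Erdős (1949), Matsuyama (1966) proved convergence when the $L_2$ Fourier tails are $O((\log\log N)^{-c})$ with $c>1/2$. Ho (2026) gave an unbounded counterexample at $c=1/2$. Those results concern smoothness classes. For the present problem, each individual kernel can be decided.

Write $|\cdot|$ for Lebesgue measure or cardinality, put $\delta_k=2^{-2^k}$, and let
$$D_k(v,\varepsilon)=\frac1{2\delta_k}\big|\{v':|v'-v|\le\delta_k,\ |K(v')-K(v)|>\varepsilon\}\big|.$$
Let $p_k(\varepsilon)$ be the least $p\ge0$ such that $D_k(v,\varepsilon)\le p$ for all $v\in[-1/\varepsilon,1/\varepsilon]$ outside a set of measure at most $\varepsilon$. The test is
$$\sum_{k\ge1}p_k(\varepsilon)<\infty\quad\text{for every }\varepsilon\in(0,1).\tag{5}$$

**Theorem 1.** *(a) If a kernel satisfies (5), then (4) holds for every admissible system and every sequence (3).*

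*(b) If it does not, then for any given $x$ there are an admissible system and bandwidths with $|h[t]-1|\le2^{-t/2}$ such that $m_x[t]$ diverges with probability 1. In this system $u[t]$ is uniformly distributed, $y[t]$ is a symmetric sign independent of $u[t]$, and $\Phi(x)=0$.*

If $K$ is continuous almost everywhere, then $p_k(\varepsilon)=0$ for large $k$. Thus all the kernels listed by Chernyshov pass the test. So do much rougher ones.

**Corollary.** *Let $\omega$ be nondecreasing on $(0,1]$, with $\omega(0+)=0$ and $\omega(s)\ge\sqrt s$. All kernels with*
$$\int|K(v+s)-K(v)|\,dv=O(\omega(s)),\qquad s\downarrow0,\tag{6}$$
*satisfy (5) if and only if $\sum_k\omega(\delta_k)<\infty$. If this series diverges, some indicator kernel satisfies (6) but not (5).*

For $\omega(s)=(\log\log(1/s))^{-a}$ near zero, the condition is $a>1$. The $L_1$ modulus of an indicator is the square of its $L_2$ modulus, so this threshold parallels the lacunary exponent $1/2$.

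In Theorem 1(b), the bandwidths and a possibly discontinuous system are fitted to the kernel. In the next theorem the bandwidths are prescribed, and the systems are linear or Lipschitz. Put
$$T=\{t\ge1:h[t]\ne1\},\qquad d=\limsup_{n\to\infty}\frac{|T\cap[1,n]|}{n}.$$
Let $\mathbb F$ be the countable field generated by the $h[t]$. Fix $\beta\in(0,1)\setminus\mathbb F$ and an integer $L\ge3$. The examples have the form
$$u[t]=W[t]+\beta y[t],\tag{7}$$
where $W[t]$ is uniform on $[-L,L]$ and the $y[t]$ are independent symmetric signs, independent of the process $W$. For $|x|\le L-2$ and kernels supported in $[-1,1]$, both the regression and $\Phi(x)$ are zero.

**Theorem 2.** *Let (3) hold.*

*(a) If $d=0$, then (4) holds for every admissible system and every kernel.*

*(b) If $d>0$, then in each case below there is a Borel set $E\subset[-1,1]$, of measure as close to 2 as desired, such that the kernel $K=\mathbf 1_E$ gives, with probability 1,*
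$$\limsup_{t\to\infty}m_x[t]\ge\frac d{2-d},\qquad\liminf_{t\to\infty}m_x[t]\le-\frac d{2-d}.\tag{8}$$

*(i) Linear system: $W[t]=(W[t-1]+Le_1[t])/2$ with independent symmetric signs $e_1[t]$. Here $x$ is any given point of $[2-L,L-2]$ outside the countable set $\mathbb F+\beta\mathbb F$.*

*(ii) Wiener system: $W[t]$ is the Lipschitz function of the state of a stable linear filter constructed in Appendix A.2. Here one set $E$ serves every $x\in[2-L,L-2]$, with an exceptional null event that may depend on $x$.*

For example, take $h[t]=1+2^{-t}$ and any irrational $\beta\in(0,1)$. Deleting a suitable set of arbitrarily small measure from the window kernel makes the estimate approach both $+1$ and $-1$, although the regression is zero. Hence Chernyshov's theorem does not hold for all Borel kernels.

The idea behind (5) is that stability forces averaging over about $2^k$ steps only at spatial scales above $\delta_k$. Below that scale, a system can hold the regressor in the exceptional set of the kernel for $2^k$ steps, with probability of order $p_k$. The use of many rare trials of geometrically growing length follows Erdős (1949) and Ho (2026). The proof of Theorem 2 borrows the amplification of a rare event by independent copies from Marstrand (1970), and the category argument from del Junco and Rosenblatt (1979).

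## 3. PROOFS OF THE THEOREMS

Put $z[t]=x-u[t]$, $c[t]=1/h[t]$, and
$$\mu[n]=\frac1n\sum_{t=1}^ny[t]K(c[t]z[t]),\qquad\rho[n]=\frac1n\sum_{t=1}^nK(c[t]z[t]).$$
Since $R_x[t]m_x[t]=R_x[t-1]m_x[t-1]+w[t]y[t]$, both versions of (2) satisfy
$$m_x[n]\,(\rho[n]+o(1))=\mu[n]+o(1).\tag{9}$$

### 3.1. Proof of Theorem 1(a)

Let $a$ bound $|z[t]|$ and $|c[t]z[t]|$, and let $c_-=\inf c[t]\in(0,1]$. Because $z[0]$ has a density $f$,
$$\psi(\varepsilon)=\sup\{P\{z[0]\in S\}:|S|\le10\varepsilon/c_-\}\to0\quad\text{as }\varepsilon\to0.$$
Fix $\varepsilon<1/(a+1)$ and write $p_k=p_k(\varepsilon)$. By Lusin's theorem, some continuous $K_0$ with values in $[0,1]$ equals $K$ on $[-1/\varepsilon,1/\varepsilon]$ outside a set of measure at most $\varepsilon$.

Consider the cells $[i\delta_k,(i+1)\delta_k)$ meeting $[-a,a]$. Call a cell good if it contains a point $v$ with $K(v)=K_0(v)$ and $D_k(v,\varepsilon)\le p_k$. The union $B_k$ of the other cells has measure at most $2\varepsilon$. For large $k$, the oscillation of $K_0$ on each cell is at most $\varepsilon$. In a good cell, therefore, $|K-K_0|\le2\varepsilon$ outside a set of measure at most $2\delta_kp_k$. Thus
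$$\{|K-K_0|>2\varepsilon\}\cap[-a,a]\subset A_k\cup B_k,\qquad|A_k|\le4(a+1)p_k.$$
Frequencies below are taken over $1\le t\le n_k$, where $n_k=k^22^k$.

For fixed $H$, the frequency of $\{c[t]z[t]\in A_k,\ f(z[t])\le H\}$ has expectation at most $H|A_k|/c_-$. These bounds are summable by (5), so the frequency tends to zero almost surely. By the ergodic theorem, the limiting frequency of $\{f(z[t])>H\}$ is arbitrarily small for large $H$. Hence the frequency of $\{c[t]z[t]\in A_k\}$ tends to zero almost surely.

Next, let $z_k[t]$ be obtained by restarting the system from a fixed state at time $t-s_k$. Stability allows $s_k=O(2^k)$ with $c[t]\,|z[t]-z_k[t]|\le\delta_k$ for all $t$. Then
$$\{c[t]z[t]\in B_k\}\subset\{\operatorname{dist}(c[t]z_k[t],B_k)\le\delta_k\}\subset\{\operatorname{dist}(c[t]z[t],B_k)\le2\delta_k\}.$$
The $2\delta_k$-neighbourhood of $B_k$ has measure at most $10\varepsilon$, so the middle event has probability at most $\psi(\varepsilon)$. Middle events at times at least $s_k$ apart are independent. Their frequency thus has variance $O(s_k/n_k)=O(k^{-2})$, and its upper limit is almost surely at most $\psi(\varepsilon)$.

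Since $n_k/n_{k-1}\to2$, almost surely
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n|K-K_0|(c[t]z[t])\le2\varepsilon+2\psi(\varepsilon).$$
Also $\mathbf M|K-K_0|(z[0])\le\psi(\varepsilon)$. With $K_0$ in place of $K$, uniform continuity allows $c[t]$ to be replaced by 1 in $\mu[n]$ and $\rho[n]$, and the ergodic theorem applies. Letting $\varepsilon\to0$ along a sequence shows that $\mu[n]$ and $\rho[n]$ converge to the numerator and denominator in (4). Now use (9). ∎

### 3.2. Proof of Theorem 1(b)

Fix $\varepsilon$ with $\sum p_k=\infty$, where $p_k=p_k(\varepsilon)$. Choose $a\ge2/\varepsilon$ with $\int_{-a}^aK>0$, and let $\nu$ be the uniform law on $[-a,a]$. Put
$$\Lambda=\frac{32}{\varepsilon^2},\qquad\gamma=\frac{\varepsilon^2}{128a},\qquad\kappa=\frac\gamma{20},\qquad q_k=\min\Big(\frac{p_k}{2\Lambda},\kappa\Big).$$
Then $\sum q_k=\infty$. Only large $k$ with $q_k>0$ are used.

*Step 1: high and low sets.* The cells of level $k$ are now the intervals $[i\Lambda\delta_k,(i+1)\Lambda\delta_k)$ contained in $\{\varepsilon/32\le|v|\le2/\varepsilon\}$. By minimality of $p_k$, the set of $|v|\le1/\varepsilon$ with $D_k(v,\varepsilon)>p_k/2$ has measure greater than $\varepsilon$. Remove from it:

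- the points with $|v|<\varepsilon/16$, of measure at most $\varepsilon/8$;
- the points within $\delta_k$ of the grid $\Lambda\delta_k\mathbb Z$, of measure at most $\varepsilon/8+o(1)$;
- the points with $D_k(v,\varepsilon/2)>1/2$, of measure $o(1)$ by Lebesgue's differentiation theorem.

For large $k$, each remaining point lies in a cell together with its $\delta_k$-neighbourhood. Call these cells active. Their total length is at least $\varepsilon/2$.

In such a neighbourhood of $v$, the inequality $|K-K(v)|\le\varepsilon/2$ holds on measure at least $\delta_k$. One of the inequalities $K>K(v)+\varepsilon$ and $K<K(v)-\varepsilon$ holds on measure at least $p_k\delta_k/2$. Consequently, every cell $I$ has a Borel partition $I^+,I^-,I^0$ with $|I^\pm|=q_k|I|$, such that the mean of $K$ on $I^+$ minus its mean on $I^-$ is nonnegative, and is at least $\varepsilon/2$ if $I$ is active. Let $E_k$ be the union of all sets $I^\pm$ of level $k$.

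*Step 2: moves.* Given $c_k\in[1,2]$ and $\sigma\in\{0,\pm1\}$, define a random map $\Theta_k^\sigma$ of $[-a,a]$. If $c_kz\in I\setminus I^\sigma$ for some cell $I$, replace $z$ by $v/c_k$, with $v$ drawn uniformly from $I^\sigma$. Otherwise leave $z$ unchanged. The displacement is at most $\Lambda\delta_k$.

If $z$ has law $\nu$, the move spreads the mass of each $c_k^{-1}I$ uniformly over $c_k^{-1}I^\sigma$. It therefore preserves $\nu$ when $\sigma$ is independent of $z$ and equals $0,1,-1$ with probabilities $1-2q_k,q_k,q_k$. The rescaled active cells have $\nu$-measure at least $\varepsilon/(8a)$, so
$$\tfrac12\mathbf M\{K(c_k\Theta_k^{+1}z)-K(c_k\Theta_k^{-1}z)\}\ge4\gamma.\tag{10}$$

*Step 3: levels and bandwidths.* Choose successive finite groups of levels $J_1<J_2<\cdots$ with $\kappa\le\sum_{k\in J_i}q_k\le2\kappa$. Within $J_i$, choose $c_k\in[1,1+\sqrt{\delta_k}]$ in decreasing order of $k$, as follows. The set
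$$F_k=\bigcup_{l\in J_i,\ l>k}c_l^{-1}E_l$$
is already defined, and $\nu(F_k)\le4\kappa$. Let $c$ be uniform on $[1,1+\sqrt{\delta_k}]$. If $|z|<\varepsilon/64$, then $cz\notin E_k$. Otherwise $cz$ ranges over an interval longer than a cell, and $P\{cz\in E_k\}\le6q_k$. By Fubini's theorem, some $c_k$ satisfies
$$\nu(c_k^{-1}E_k\cap F_k)\le24\kappa q_k.\tag{11}$$

Then start $J_{i+1}$ so late that, for all $k\in J_i$,
$$\mathbf M|K(c_kz)-K(c_kz')|\le\gamma q_k/4\tag{12}$$
whenever $z,z'$ both have law $\nu$ and $|z-z'|\le2\Lambda\delta_{\min J_{i+1}}$. This is possible because each $K(c_k\,\cdot)$ can be approximated in $L_1(\nu)$ by continuous functions.

For each chosen level put $h[t]=1/c_k$ on the block $2^{k-1}<t\le2^k$. Put $h[t]=1$ elsewhere. Then $|h[t]-1|\le2^{-t/2}$.

*Step 4: the system.* The noise at time $t$ consists of the following independent variables: a symmetric sign $y[t]$, a point $z_0[t]$ with law $\nu$, the randomness needed for the moves, and a symmetric mark $\xi_k[t]\in\{0,\pm1\}$ for each chosen level, with
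$$P\{\xi_k[t]=0\}^{2^{k+1}}=1-2q_k.$$
All of these can be generated from one uniform variable $e[t]$.

Let $\sigma_k[t]$ be the latest nonzero mark of level $k$ in $(t-2^{k+1},t]$, or 0 if there is none. Apply the moves $\Theta_k^{\sigma_k[t]y[t]}$ to $z_0[t]$ in increasing order of $k$. Call the limit $z[t]$, and put $u[t]=x-z[t]$. Given $y[t]$, the superscripts are independent and have the laws required in Step 2. Hence all intermediate positions, and their limit, have law $\nu$ and are independent of $y[t]$.

Take the state to be $(y[t],u[t],\zeta[t])$, where
$$\zeta[t]=\sum_k\ \sum_{0\le j<2^{k+1}}(\xi_k[t-j]+1)\,4^{-2^{k+1}-j}.$$
The marks occupy distinct base-4 digits, so the state is a Borel function of its previous value and $e[t]$. After $s$ steps with common noise, two values of $\zeta$ differ by at most $4^{-s}$. All moves with $2^{k+1}\le s$ then coincide, so two values of $u$ differ by at most $4\Lambda2^{-s/2}$. The system is admissible.

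*Step 5: divergence.* Let $S_k$ be the average of $y[t]K(c_kz[t])$ over block $k$. Let $G_k$ be the event that the latest nonzero mark of level $k$ in $(-2^k,0]$ exists and is $+1$, and that all marks of that level in $[1,2^k]$ vanish. These events are independent. With $b=\sqrt{1-2q_k}$,
$$P\{G_k\}=b(1-b)/2\in[q_k/4,\ q_k/2].$$

Fix $k\in J_i$ and $t$ in block $k$, and condition on $G_k$. Then $\sigma_k[t]=1$. Let $z^*$ be the position just after move $k$. By (10), $y[t]K(c_kz^*)$ has conditional mean at least $4\gamma$.

The conditional density of $z^*$ with respect to $\nu$ is $1/(2q_k)$ on $c_k^{-1}E_k$ and at most 1 elsewhere. By (11), $z^*\in F_k$ with probability at most $16\kappa$. The remaining moves of $J_i$ leave $z^*$ fixed unless $z^*\in F_k$ or one of their superscripts is nonzero. The latter has probability at most $4\kappa$. These moves therefore change the conditional mean by at most $20\kappa=\gamma$. By (12) and $P\{G_k\}\ge q_k/4$, all later groups together change it by at most $\gamma$.

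Thus $\mathbf M\{S_k\mid G_k\}\ge2\gamma$. Since $S_k\le1$, it follows that $P\{S_k\ge\gamma\mid G_k\}\ge\gamma$. With $\Sigma=\sum_{k\in J_i}P\{G_k\}\in[\kappa/4,\kappa]$, Bonferroni's inequality gives
$$P\{S_k\ge\gamma\text{ for some }k\in J_i\}\ge\gamma\Sigma-\Sigma^2/2\ge\gamma\kappa/8.$$
So $S_k\ge\gamma$ infinitely often with positive probability. Each of the countably many independent variables in Step 4 affects only finitely many observations. By Kolmogorov's zero–one law, the probability is 1. Reversing all signs $y[t]$ and all marks shows that also $S_k\le-\gamma$ infinitely often.

If $m_x[n]$ had a limit $\ell$, then (9) would give $S_k-\ell S_k'\to0$, where $S'_k\ge0$ is the block average of $K(c_kz[t])$. Depending on the sign of $\ell$, this forces $\limsup S_k\le0$ or $\liminf S_k\ge0$. Both have probability zero. ∎

### 3.3. Proof of the Corollary

Under (6), $\int D_k(v,\varepsilon)\,dv=O(\omega(\delta_k)/\varepsilon)$. Markov's inequality gives $p_k(\varepsilon)=O(\omega(\delta_k)/\varepsilon^2)$, which proves sufficiency.

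Now suppose the series diverges. Put $w_k=\omega(\delta_{k+1})$, and let $a_k$ be the largest integer multiple of $\delta_k$ not exceeding $w_k-w_{k+1}$. Then
$$w_k-2\delta_k\le\sum_{l\ge k}a_l\le w_k.$$
Choose $k_0\ge2$ with $w_{k_0}\le1/2$. For $l\ge k_0$, let $H_l$ consist of those $v\in[0,1)$ for which the fractional part of $v/\delta_l$ is less than $a_l$. These sets depend on disjoint blocks of binary digits, so they are independent. Let $K$ be the indicator of $[-1,1]\setminus\bigcup H_l$.

For $k\ge k_0$ and $\delta_{k+1}<s\le\delta_k$, the integral in (6) is at most
$$2s+\sum_{l<k}\frac{2s}{\delta_l}+2\sum_{l\ge k}a_l\le2s+4\sqrt s+2w_k\le8\omega(s).$$
The set $\bigcup_{l\ge k}H_l$ has period $\delta_k$ in $[0,1)$ and measure at least $\frac12\sum_{l\ge k}a_l$. Hence $D_k(v,1/4)\ge w_k/2-\delta_k$ at every $v\in[\delta_k,1-\delta_k]$ with $K(v)=1$. These points have measure greater than $1/4$. Therefore $p_k(1/4)\ge w_k/2-\delta_k$, and (5) fails. ∎

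### 3.4. Proof of Theorem 2

If $d=0$, then $\mu[n]$ and $\rho[n]$ differ from ergodic averages by $o(1)$, and (a) follows from (9). Let $d>0$. The following lemma is proved in Appendix A.1.

**Lemma.** *Let $g[t]=\alpha^tc[t]$ with $\alpha\in\{1/2,1\}$. Given $0<\eta<d/10$ and $N_1$, there is $N_2$ with the following property. Let $V\subset\mathbb R$ be an $\mathbb F$-linear subspace not containing $\beta$, let $\mathcal D\subset V$ be finite, and let $J$ be a bounded interval. Then there are Borel sets $A\subset\mathbb R$ and $J_0\subset J$ with*
$$|A\cap[-1,1]|+|J_0|\le3(1+|J|)\sqrt\eta$$
*such that, for each $Z\in J\setminus J_0$, there is $n\in[N_1,N_2]$ for which at least $(d-7\sqrt\eta)n$ times $t\in T\cap[1,n]$ satisfy*
$$g[t](Z+r)\in A,\qquad g[t](Z+r)\pm2\beta c[t]\notin A\qquad\text{for all }r\in\mathcal D.\tag{13}$$

Fix a sign $s$ and put $Z=x-s\beta-W[0]$. This variable lies in $J=[-2L,2L]$ and has density at most $1/(2L)$. In both systems,
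$$c[t]z[t]=g[t](Z+r[t])+\beta c[t](s-y[t]),\tag{14}$$
where $r[t]$ almost surely lies in a countable space $V$ of the kind required by the lemma:

- In case (i), $\alpha=1/2$ and $r[t]=(2^t-1)(x-s\beta)-(2^tW[t]-W[0])$. The last bracket is an integer. Take $V=\mathbb F+(x-s\beta)\mathbb F$. The assumptions on $x$ and $\beta$ give $\beta\notin V$.
- In case (ii), $\alpha=1$ and $r[t]=W[0]-W[t]$, which is rational by Appendix A.2. Take $V=\mathbb F$. Neither $r[t]$ nor $V$ depends on $x$.

The Borel subsets of $[-1,1]$, modulo null sets, form a complete metric space under $|E\triangle E'|$. Call $n\ge N$ an $(N,s)$-*time* for $E$ if $|T\cap[1,n]|\ge(d-1/N)n$ and
$$\mathbf 1_E(c[t]z[t])=\mathbf 1_E(z[t])\,\mathbf 1\{y[t]=-s\}\tag{15}$$
for all but at most $n/N$ times $t\in T\cap[1,n]$. Let $\mathcal O_{N,s}$ consist of the sets $E$ for which, for some $N_2$,
$$\inf_xP\{\text{there is an }(N,s)\text{-time }n\le N_2\}>1-1/N.$$
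The infimum is over the given point in case (i) and over the whole interval in case (ii). The densities of $z[t]$ and $c[t]z[t]$ are bounded uniformly in $x$ and $t$, so $\mathcal O_{N,s}$ is open.

To prove it dense, let $E_0\subset[-1,1]$ be a finite union of intervals, and let $\eta$ be small. Choose $t_1$ so that $2L|c[t]-1|\le\eta$ for $t>t_1$. Choose $N_1\ge\max(N,t_1/\eta)$ so that $|T\cap[1,n]|\le(d+\eta)n$ for $n\ge N_1$. Take $N_2$ from the lemma. Then take a finite $\mathcal D$ containing $r[1],\dots,r[N_2]$ with probability at least $1-\eta$, obtain $A$, and put $E=E_0\setminus A$.

By (13) and (14), with probability $1-O(\sqrt\eta)$ there is $n\in[N_1,N_2]$ such that $|T\cap[1,n]|\ge(d-7\sqrt\eta)n$ and
$$\mathbf 1_E(c[t]z[t])=\mathbf 1_{E_0}(c[t]z[t])\,\mathbf 1\{y[t]=-s\}$$
for all but at most $8\sqrt\eta\,n$ times in $T\cap[1,n]$.

For $t>t_1$, the values $\mathbf 1_{E_0}(c[t]z[t])$ and $\mathbf 1_E(z[t])$ agree unless $z[t]$ lies in $A\cap[-1,1]$ or within $\eta$ of an endpoint of $E_0$. This fixed set has measure $O(\sqrt\eta)$. By the maximal ergodic theorem, with probability $1-O(\eta^{1/4})$ its visiting frequency is at most $\eta^{1/4}$ simultaneously for all $n$. All bounds are uniform in $x$. Thus $E\in\mathcal O_{N,s}$ for small $\eta$, and $|E\triangle E_0|=O(\sqrt\eta)$.

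By Baire's theorem, $\bigcap_{N,s}\mathcal O_{N,s}$ is dense. Take $E$ in it with measure close to 2. For each $x$ under consideration and each $s$, almost surely there are $(N,s)$-times for infinitely many $N$.

To compute the limits along these times, note that for bounded Borel $f$,
$$\frac1n\sum_{t\in T,\ t\le n}\big(f(y[t],z[t])-\mathbf Mf(y[0],z[0])\big)\to0\quad\text{almost surely},$$
and likewise with the complement of $T$. Indeed, replace each summand by its conditional expectation given $e[t-j],\dots,e[t]$. The strong law for bounded $j$-dependent variables applies to the replacements. The ergodic theorem bounds the upper limit of the averaged error by its $L_1$ norm, which tends to zero as $j\to\infty$.

Along the $(N,s)$-times, $|T\cap[1,n]|/n\to d$. Given either value of $y[t]$, the event $z[t]\in E$ has probability $\theta=|E|/(2L)>0$. Hence (15) yields
$$\mu[n]\to-sd\theta/2,\qquad\rho[n]\to(1-d)\theta+d\theta/2.$$
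By (9), $m_x[n]\to-sd/(2-d)$ along these times. This proves (8). ∎

## 4. CONCLUSIONS

For bounded exponentially stable systems in steady state whose regressor has a density, convergence with a positive limiting bandwidth can be secured through the kernel or through the bandwidths. The exact condition on the kernel is (5), which is far weaker than differentiability. The exact condition on the bandwidths is equality to their limit outside a set of density zero. No rate of convergence of $h[t]$ can replace the latter condition, even for a linear system. Each condition is exact when the other ingredient is arbitrary. Individual pairs of a kernel and a bandwidth sequence have not been classified here.

## APPENDIX. CONSTRUCTIONS FOR THEOREM 2

### A.1. Proof of the Lemma

Let $\|\cdot\|$ denote distance to the nearest integer. Put $\tau[t]=\log_2c[t]$, so that $\tau[t]\to0$ and $\tau[t]\ne0$ on $T$. Steps 1 and 2 give a finite form of the sweeping-out phenomenon of Bourgain (1988) and Karagulyan (2011). Steps 3 and 4 make it insensitive to the motion of $W$ but sensitive to the response.

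*Step 1: frequencies.* Choose an integer $Q>4/\eta^3$ and a small $\varsigma>0$ with $(1-\eta-2\varsigma)^{Q-1}\ge\frac12(1-\eta)^Q$. For $k=1,\dots,Q$, there are integers $\xi_k$ and $n_k\ge N_1$, and sets $T_k\subset T\cap[1,n_k]$ with $|T_k|\ge(d-6\eta)n_k$, such that
$$\|\xi_k\tau[t]\|\ge\eta,\qquad\|\xi_l\tau[t]\|\le\varsigma\quad(l\ne k),\qquad t\in T_k.\tag{A1}$$

Suppose these are chosen for indices below $k$. The integers $\xi$ with $\|\xi\tau[t]\|\le\varsigma$ on $T_1\cup\dots\cup T_{k-1}$ are return times of a torus rotation. They have bounded gaps, so every real number is within some fixed $H$ of one of them. Choose $t_0$ so that, for $t>t_0$, both $H|\tau[t]|\le\eta$ and $|\xi_l\tau[t]|\le\varsigma$ for all $l<k$. Choose $n_k\ge N_1$ with $|T\cap(t_0,n_k]|\ge(d-\eta)n_k$.

For each $t\in T$, the real numbers $\xi$ with $\|\xi\tau[t]\|<2\eta$ have density $4\eta$. Hence some real $\xi$ satisfies this inequality for at most $5\eta n_k$ times in $T\cap(t_0,n_k]$. Let $T_k$ consist of the other times in that set, and let $\xi_k$ be a return time within $H$ of $\xi$. This gives (A1). Put $N_2=\max n_k$.

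*Step 2: multipliers.* In the torus $(\mathbb R/\mathbb Z)^Q$, define
$$U=\{\theta:\|\theta_l\|\ge\eta/2\text{ for all }l\},$$
$$U_k=\{\theta:\|\theta_k\|<\eta/2,\ \|\theta_l\|\ge\eta/2+\varsigma\text{ for }l\ne k\}.$$
The $U_k$ are disjoint, and their total measure is $Q\eta(1-\eta-2\varsigma)^{Q-1}>2|U|/\eta^2$. The map $\varphi(a)=(\xi_l\log_2a)_{l\le Q}$ is a homomorphism from the positive reals to the torus, with $\varphi(\alpha)=0$. By (A1), $U_k+\varphi(g[t])\subset U$ for $t\in T_k$.

The numbers $g[1],\dots,g[N_2]$ generate a free abelian multiplicative group in $\mathbb F$. Take a box $\mathcal G$ in this group so large that $\mathcal G'=\bigcup_{t\le N_2}g[t]\mathcal G$ has at most $2|\mathcal G|$ elements. Put
$$\mathcal A=\{a\in\mathcal G':\theta+\varphi(a)\in U\},\qquad\mathcal B=\Big\{b\in\mathcal G:\theta+\varphi(b)\in\bigcup_kU_k\Big\}.$$
Averaging over $\theta$ gives a choice with $|\mathcal B|>|\mathcal A|/\eta^2$. Each $b\in\mathcal B$ has an index $k(b)$ such that
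$$g[t]\,b\in\mathcal A\quad\text{for all }t\in T_{k(b)}.\tag{A2}$$
In particular, $\mathcal A$ is nonempty.

*Step 3: a colouring.* Let $\Omega$ be the finite set of affine functions
$$Z\mapsto Z/b\quad(b\in\mathcal B),\qquad Z\mapsto(g[t]Z\pm2\beta c[t])/a\quad(a\in\mathcal A,\ t\le N_2).$$
Each has the form $fZ+\beta f'$ with $f,f'\in\mathbb F$ and $f\ne0$. The first kind has $f'=0$ and the second has $f'\ne0$. There is a finite-valued Borel colouring $\iota$ of the line such that, for all $Z\in J$ outside a set of measure at most $\eta$,
$$\iota(\chi(Z+r))=\iota(\chi(Z)),\qquad\iota(\chi(Z))\ne\iota(\chi'(Z))\tag{A3}$$
for all $r\in\mathcal D$ and all distinct $\chi,\chi'\in\Omega$.

To construct it, choose $\epsilon_0>0$ with $\epsilon_0|f'|<1/4$ for all the coefficients. Since $V\cap\beta\mathbb F=\{0\}$, the map $v+\beta f'\mapsto\epsilon_0f'$ is well defined and additive on $V+\beta\mathbb F$. Kronecker's theorem therefore gives a sequence of reals $\xi\to\infty$ along which
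$$\xi fr\to0,\qquad\xi\beta f'\to\epsilon_0f'\pmod1$$
for all the coefficients and all $r\in\mathcal D$. For a large integer $M$, let $\iota(v)=\lfloor M\xi v\rfloor\bmod M$.

Along this sequence, the first relation in (A3) fails on a set of measure tending to zero. Two functions with different slopes have equal colours on measure at most $2|J|/M+o(1)$. Two distinct functions with the same slope eventually have different colours everywhere, provided that $1/M$ is smaller than all nonzero differences of the numbers $\epsilon_0f'$. Choosing first $M$ and then $\xi$ large gives (A3).

*Step 4: random selection.* Select each colour independently with probability $\eta/|\mathcal A|$. Let $S$ be the set of points with selected colours, and put $A=\bigcup_{a\in\mathcal A}aS$. Each point lies in $A$ with probability at most $\eta$.

Fix $Z$ satisfying (A3). The points $Z/b$ have distinct colours, so the probability that none lies in $S$ is at most $e^{-1/\eta}\le\eta$. Otherwise take the least $b$ with $Z/b\in S$, and put $k=k(b)$. By (A2) and (A3),
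$$g[t](Z+r)=(g[t]b)\,\frac{Z+r}{b}\in A\qquad(t\in T_k,\ r\in\mathcal D).$$

Condition on which colours $\iota(Z/b)$, $b\in\mathcal B$, are selected. For a given $t\in T_k$, the second part of (13) holds unless one of the colours $\iota((g[t]Z\pm2\beta c[t])/a)$ is selected. There are at most $2|\mathcal A|$ of these, and they differ from the colours conditioned on. The conditional probability of failure is thus at most $2\eta$. By Markov's inequality, more than $\sqrt\eta\,n_k$ times fail with probability at most $2\sqrt\eta$. Outside these exceptional events, $Z$ has the required property with $n=n_k$.

Let $J_0$ be the set of $Z\in J$ lacking that property. The expectation of $|A\cap[-1,1]|+|J_0|$ is at most
$$2\eta+\eta+|J|(\eta+2\sqrt\eta)\le3(1+|J|)\sqrt\eta.$$
Some selection satisfies this bound. ∎

### A.2. A Wiener system with uniform output and rational increments

Let $e_1[t],e_2[t]\in\{0,1\}$ be independent fair bits. For $i\ge0$ put $\ell_i=\lfloor i/2\rfloor+1$. Call a time $s$ an $i$-marker if $e_1[s]=\dots=e_1[s-\ell_i+1]=1$. Let $s_i[t]$ be the latest $i$-marker in the window $(t-3\cdot2^i,\ t-2\cdot2^i]$, or the right end of the window if there is none.

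Define $\vartheta[t]\in[0,1]$ by taking its binary digits in positions $2^i,\dots,2^{i+1}-1$ to be
$$e_2[s_i[t]],\ e_2[s_i[t]-1],\ \dots,\ e_2[s_i[t]-2^i+1].$$
Put $W[t]=L(2\vartheta[t]-1)$.

Block $i$ uses only noise at lags in $[2^{i+1},2^{i+2})$. Given the process $e_1$, the digits are therefore independent fair bits, and $W[t]$ is uniform on $[-L,L]$.

The equality $s_i[t]=s_i[t-1]$ holds if the window at time $t$ contains a marker and its right end is not one. Hence
$$P\{s_i[t]\ne s_i[t-1]\}\le2^{-\ell_i}+(1-2^{-\ell_i})^{\lfloor2^i/\ell_i\rfloor}.$$
This is summable in $i$. Almost surely only finitely many digits change at each step, so $W[t]-W[0]$ is rational.

Finally, consider the stable linear filter
$$\zeta[t]=\zeta[t-12]/8+e_1[t]+2e_2[t],$$
with state $(\zeta[t],\dots,\zeta[t-11])\in[0,4]^{12}$. Suppose two noise histories first differ at lag $j$. Then some coordinate of their filter states differs by at least $(1-3/7)\,8^{-\lfloor j/12\rfloor}\ge\frac12\,2^{-j/4}$. Their values of $\vartheta$ share the first $\lfloor j/4\rfloor$ digits, and so differ by at most $2\cdot2^{-j/4}$. Thus $\vartheta[t]$ is a 4-Lipschitz function of the filter state. Extend this function to a Lipschitz map of the cube into $[0,1]$. With the filter state, $W$, $y$ and $u$ as its extended state, system (7) is Lipschitz and admissible.

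## REFERENCES

Ahmad, I.A. and P.E. Lin (1976). "Nonparametric sequential estimation of a multiple regression function", *Bull. Math. Statist.*, **17**, pp. 63-75.

Akcoglu, M., A. Bellow, R.L. Jones, V. Losert, K. Reinhold-Larsson and M. Wierdl (1996). "The strong sweeping out property for lacunary sequences, Riemann sums, convolution powers, and related matters", *Ergodic Theory Dynam. Systems*, **16**, pp. 207-253.

Andrews, D.W.K. (1984). "Non-strong mixing autoregressive processes", *J. Appl. Probab.*, **21**, pp. 930-934.

Bourgain, J. (1988). "Almost sure convergence and bounded entropy", *Israel J. Math.*, **63**, pp. 79-97.

Chernyshov, K. "Almost sure convergence under estimating conditional mean based on dependent data", Institute of Control Sciences, Moscow.

del Junco, A. and J. Rosenblatt (1979). "Counterexamples in ergodic theory and number theory", *Math. Ann.*, **245**, pp. 185-197.

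Devroye, L. and T.J. Wagner (1980). "On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination", *Z. Wahrsch. Verw. Gebiete*, **51**, pp. 15-25.

Erdős, P. (1949). "On the strong law of large numbers", *Trans. Amer. Math. Soc.*, **67**, pp. 51-56.

Greblicki, W. and M. Pawlak (1987). "Necessary and sufficient consistency conditions for a recursive kernel regression estimate", *J. Multivariate Anal.*, **23**, pp. 67-76.

Györfi, L., G. Morvai and S. Yakowitz (1998). "Limits to consistent on-line forecasting for ergodic time series", *IEEE Trans. Inform. Theory*, **44**, pp. 886-892.

Ho, B.S. (2026). "Counterexamples for lacunary dilates via dyadic spike blocks", arXiv:2604.18535.

Karagulyan, G.A. (2011). "On the sweeping out property for convolution operators of discrete measures", *Proc. Amer. Math. Soc.*, **139**, pp. 2543-2552.

Ljung, L. (1975). "Theorems for the asymptotic analysis of recursive stochastic algorithms", Report 7522, Department of Automatic Control, Lund Institute of Technology.

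Marstrand, J.M. (1970). "On Khinchin's conjecture about strong uniform distribution", *Proc. London Math. Soc. (3)*, **21**, pp. 540-556.

Matsuyama, N. (1966). "On the strong law of large numbers", *Tôhoku Math. J.*, **18**, pp. 259-269.
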